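# Matrix AdaGrad Revisited: Row-wise and Column-wise Regret Bounds from One Cauchy–Schwarz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for AdaGrad are usually proved in three stages. A one-step inequality splits the regret into a distance term and a gradient term, summation by parts controls the first, and a square-root summation lemma controls the second. Zhang, Yu and Zhao (2026) follow this route for Row-wise and Column-wise Matrix AdaGrad. In this work, we prove their bounds without splitting the regret. We append one scalar coordinate to each row and apply the Cauchy–Schwarz inequality in the enlarged space. Adding the optimality condition of the update gives an inequality that telescopes directly to the result. The proof keeps the original constants and covers every step size and every compact convex domain. We also show that the smallness condition on the stabilizer in the original derivation cannot simply be dropped, and we give an alternative that depends only on the first nonzero gradient.

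## 1 Introduction

Adaptive subgradient methods choose their step sizes from the gradients observed so far. Their theory goes back to AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010), which keeps one scaling factor per coordinate. For matrix parameters, Zhang, Yu and Zhao (2026) study Row-AdaGrad, which keeps one factor per row. Their main theorem bounds its regret by $\sqrt2$ times the row-wise diameter of the domain, times the sum over rows of the Euclidean norm of that row's gradient history.

Their proof develops mirror descent for matrices from the beginning, and the standard analysis of AdaGrad gives a much shorter one (see Orabona, 2019, or Ou and Wang, 2026, Appendix E.3). We take this shorter argument as our benchmark. It still produces two sums, one for the changing geometry and one for the dual norms of the gradients. Neither telescopes as it stands, and each needs its own estimate.

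In this work, we avoid forming these sums. We extend each row of the gradient by its previous scaling factor. We extend each row of the step by a *height*, which decreases quadratically with the distance to the comparator. The scaling rule says that the extended gradient has length at most the new scaling factor. Cauchy–Schwarz for the two extended vectors then bounds the regret of a round by the increment of a potential.

In summary, the proof consists of one three-line chain of inequalities and one telescoping sum. It uses no dual norms, no summation by parts and no summation lemma. Section 3.1 contains the whole argument and relies on no cited result.

## 2 Online Mirror Descent with Row-wise Adaptive Scaling

This section fixes the setting and records the statement to be proved.

### 2.1 Matrix Decision Variables and the Row-AdaGrad Update

Let $\mathcal X\subseteq\mathbb R^{m\times n}$ be compact and convex, with more than one point. In round $t=1,\dots,T$, the learner plays $X_t\in\mathcal X$, receives a convex loss $f_t$, and computes $G_t\in\partial f_t(X_t)$. Let $X^*$ minimize $\sum_t f_t$ over $\mathcal X$. By the definition of a subgradient, the regret satisfies

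$$
R(T)=\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le\sum_{t=1}^T\langle G_t,X_t-X^*\rangle_F. \tag{1}
$$

We write $\|\cdot\|$ for the Euclidean norm and denote the $i$-th rows of the gradient, the error and the step by

$$
g_{t,i}=(G_t)_{i,:},\qquad y_{t,i}=(X_t-X^*)_{i,:},\qquad v_{t,i}=(X_t-X_{t+1})_{i,:}.
$$

Given $X_1\in\mathcal X$, a step size $\eta>0$ and a stabilizer $\delta>0$, Row-AdaGrad sets $s_{0,i}=\delta$ and

$$
\begin{aligned}
s_{t,i}&=\delta+\Big(\sum_{k=1}^t\|g_{k,i}\|^2\Big)^{1/2},\\
X_{t+1}&=\operatorname*{argmin}_{X\in\mathcal X}\Big\{\eta\langle G_t,X\rangle_F+\frac12\sum_{i=1}^m s_{t,i}\|(X-X_t)_{i,:}\|^2\Big\}.
\end{aligned}\tag{2}
$$

### 2.2 The Regret Bound and Its Stabilizer Condition

Let $\|X\|_{:2,\infty}$ be the largest Euclidean norm of a row of $X$, and let $\mathcal D$ be the diameter of $\mathcal X$ in this norm. Put

$$
\Delta_T=\max_{1\le t\le T}\|X_t-X^*\|_{:2,\infty},\qquad
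S_T=\sum_{i=1}^m\Big(\sum_{t=1}^T\|g_{t,i}\|^2\Big)^{1/2},\qquad
E_T=\sum_{i=1}^m s_{T,i}\|y_{T+1,i}\|^2.
$$

Theorem 1 of Zhang et al. (2026) asserts that

$$
R(T)\le\Big(\frac{\Delta_T^2}{2\eta}+\eta\Big)S_T,
\qquad\text{and}\qquad
R(T)\le\sqrt2\,\mathcal D\,S_T\ \text{ when }\eta=\mathcal D/\sqrt2. \tag{3}
$$

The second bound follows from the first because $\Delta_T\le\mathcal D$. The theorem is derived under the condition

$$
m\delta\Delta_T^2\le E_T, \tag{4}
$$

whose right-hand side is $2B_{\psi_T^{H_T}}(X^*;X_{T+1})$ in their notation. They impose this condition just before the theorem and again in their Appendix E, although the statement does not repeat it. Section 3.2 shows that (3) is false if $\delta$ is unrestricted.

## 3 Deriving the Row-wise and Column-wise Regret Bounds

We first prove a bound that holds for every $\delta$ and gives (3) under (4). We then examine the stabilizer and pass from rows to columns.

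### 3.1 Regret Analysis with One Additional Coordinate

We need one fact from each line of (2). The scaling rule and the triangle inequality in $\mathbb R^{n+1}$ give

$$
\|(g_{t,i},\,s_{t-1,i})\|\le\|(g_{t,i},\,s_{t-1,i}-\delta)\|+\delta=s_{t,i}. \tag{5}
$$

Since $\mathcal X$ is convex, the objective in (2) has nonnegative derivative at its minimizer $X_{t+1}$ in the direction $X^*-X_{t+1}$. That is,

$$
\sum_{i=1}^m\langle g_{t,i},y_{t+1,i}\rangle\le\frac1\eta\sum_{i=1}^m s_{t,i}\langle v_{t,i},y_{t+1,i}\rangle. \tag{6}
$$

Define the heights, for $1\le t\le T+1$, and the potential, for $0\le t\le T$, by

$$
h_{t,i}=\eta+\frac{\Delta_T^2-\|y_{t,i}\|^2}{2\eta},
\qquad
\Phi_t=\sum_{i=1}^m s_{t,i}\,h_{t+1,i}.
$$

By the definition of $\Delta_T$, we have $h_{t,i}\ge\eta$ for $t\le T$.

**Lemma 1 (One-step potential bound).** *For $1\le t\le T$,*

$$
\langle G_t,X_t-X^*\rangle_F+\Phi_{t-1}\le\Phi_t.
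$$

*Proof.* Fix a row and omit its index. Then

$$
\begin{aligned}
\langle g_t,v_t\rangle+s_{t-1}h_t
&\le s_t\sqrt{\|v_t\|^2+h_t^2}\\
&\le s_t\Big(h_t+\frac{\|v_t\|^2}{2\eta}\Big)\\
&=s_t h_{t+1}-\frac{s_t}{\eta}\langle v_t,y_{t+1}\rangle.
\end{aligned}\tag{7}
$$

The first line is Cauchy–Schwarz for $(g_t,s_{t-1})$ and $(v_t,h_t)$, together with (5). The second follows by squaring, since $h_t\ge\eta$. The third is the expansion of $\|y_t\|^2=\|y_{t+1}+v_t\|^2$.

Sum (7) over the rows and add (6). The terms $\langle v_{t,i},y_{t+1,i}\rangle$ cancel, and $v_{t,i}+y_{t+1,i}=y_{t,i}$ gives the claim. ∎

By (1) and Lemma 1, $R(T)\le\Phi_T-\Phi_0$. Writing out this difference, with $s_{0,i}=\delta$ and $\sum_i(s_{T,i}-\delta)=S_T$, proves the following theorem.

**Theorem 1.** *For every $\eta>0$ and $\delta>0$, Row-AdaGrad satisfies*

$$
R(T)\le\Big(\frac{\Delta_T^2}{2\eta}+\eta\Big)S_T+\frac{\delta\|X_1-X^*\|_F^2-E_T}{2\eta}. \tag{8}
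$$

*In particular, since $\|X_1-X^*\|_F^2\le m\Delta_T^2$, both bounds in (3) hold under condition (4).*

**Remark 1.** The shortest earlier argument we know, written for rows, has three stages.

(a) The optimality condition, the expansion of a square and Young's inequality give

$$
\langle G_t,X_t-X^*\rangle_F\le\sum_i\Big[\frac{s_{t,i}}{2\eta}\big(\|y_{t,i}\|^2-\|y_{t+1,i}\|^2\big)+\frac{\eta\|g_{t,i}\|^2}{2s_{t,i}}\Big].
$$

Alternatively, one can use the nonexpansiveness of the weighted projection.

(b) Summation by parts and the monotonicity of $s_{t,i}$ bound the sum of the first terms.

(c) A separately proved lemma, $\sum_t a_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_t a_t}$, bounds the sum of the second terms.

Lemma 1 takes about as much work as stage (a), with Cauchy–Schwarz in place of Young's inequality, and it leaves nothing further to estimate. Stages (b) and (c) can be rewritten round by round, but they remain two additional estimates. In (7), the passage from $s_{t-1}$ to $s_t$ happens inside the inequality that bounds $\langle g_t,v_t\rangle$, so neither $(s_t-s_{t-1})\|y_t\|^2$ nor $\|g_t\|^2/s_t$ ever appears. Our contribution is this proof. The classical argument also yields (8) if its boundary terms are kept.

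**Remark 2.** Lemma 1 uses the algorithm only through (5) and (6). The iterates may lie on the boundary of $\mathcal X$, the constraints may couple the rows, and the rows may be replaced by any partition of the entries into blocks. The proof also works for $\delta=0$, with any choice of minimizer in (2). In that case (3) holds unconditionally.

### 3.2 The Stabilizer Cannot Be Arbitrary: A Scalar Example

Fix any $\delta>0$. Take $m=n=1$, $\mathcal X=[0,1]$, $X_1=1/2$, $\eta=1/\sqrt2$ and $T=16$. Let $f_t(x)=\varepsilon x$ with $\varepsilon=\delta/120$. Then $X^*=0$, $\mathcal D=1$ and $S_T=4\varepsilon$. Each step has length at most $\eta\varepsilon/\delta<1/120$, so

$$
R(T)\ge\varepsilon\sum_{t=1}^{16}\Big(\frac12-\frac{t-1}{120}\Big)=7\varepsilon.
$$

Both right-hand sides in (3) are at most $4\sqrt2\,\varepsilon<6\varepsilon$. A valid statement therefore needs either a restriction such as (4) or a correction such as the one in (8). Appendix A gives another sufficient restriction, which can be checked before the iterate first moves.

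### 3.3 Obtaining the Column-wise Bound by Transposition

Column-AdaGrad is (2) with columns in place of rows. Its transposed iterates are those of Row-AdaGrad on $\{X^\top:X\in\mathcal X\}$, with losses $Z\mapsto f_t(Z^\top)$ and subgradients $G_t^\top$. The two runs have the same regret, so Theorem 1 also gives the second theorem of Zhang et al. (2026).

**Theorem 2.** *Define $\Delta_T$, $\mathcal D$, $S_T$ and $E_T$ using columns. Then Column-AdaGrad satisfies (8) for all $\eta,\delta>0$. It satisfies both bounds in (3) whenever $n\delta\Delta_T^2\le E_T$.*

## 4 Related Work

Stages (a) and (b) of the classical proof go back to Zinkevich (2003). The lemma in stage (c) appears in Auer et al. (2002), Streeter and McMahan (2010, Lemma 1) and Duchi et al. (2011, Lemma 4). Corollary 2 of Zhang et al. (2026) is a row-wise refinement of it. The proofs closest to ours in brevity are those of Orabona (2019) and, for unprojected coordinate-wise updates, Ou and Wang (2026, Appendix E.3). Both use all three stages. Our use of linearization in (1) and of the optimality condition in (6) is standard.

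One scaling factor per block of coordinates was studied by Zheng and Kwok (2019). Gupta et al. (2017) give a unified analysis of adaptive preconditioners, which Xie et al. (2025) develop for structured families. In the analysis of Gupta et al., stage (c) is replaced by the be-the-leader lemma and a minimization over preconditioners, while stages (a) and (b) remain.

Potential functions are a standard tool for gradient methods (Bansal and Gupta, 2019). Foster et al. (2018, Section 7.2) obtain AdaGrad-type bounds from a Burkholder function due to Osękowski, for algorithms built from that function rather than for the update (2). A squared maximum minus a squared current position, as in our heights, also appears in the pathwise martingale inequalities of Beiglböck and Siorpaes (2015). We are not aware of an earlier analysis of AdaGrad through the extended vectors in (7).

## 5 Conclusion

The regret bounds for Row-AdaGrad and Column-AdaGrad follow by adding two inequalities in each round: the optimality condition of the update, and Cauchy–Schwarz with one additional coordinate. This removes both summation estimates from the usual analysis and preserves its constants. The stabilizer enters the final bound only through the endpoint values of the potential.

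## Appendix

### A. A Stabilizer Condition Based on the First Nonzero Gradient

This appendix is not needed for Theorems 1 and 2. Condition (4) involves the last iterate, which itself depends on $\delta$, and the condition can fail for all small $\delta$. For instance, take the example of Section 3.2 with $f_t(x)=x$ and $0<\delta\le\sqrt2-1$. Then $X_t=X^*=0$ for all $t\ge2$, so $E_T=0$. The following proposition covers such cases.

If all gradients vanish, (3) follows from (1). Otherwise, let $\tau\le T$ be the first round with $G_\tau\ne0$, and put $\gamma=\sum_i\|g_{\tau,i}\|>0$.

**Proposition 1.** *Both bounds in (3) hold whenever $m\delta\mathcal D^2\le\eta^2\gamma$. For $\eta=\mathcal D/\sqrt2$, this condition reads $\delta\le\gamma/(2m)$.*

*Proof.* Fix a row and omit its index. We have $s_{\tau-1}=\delta$ and $s_\tau=\delta+\|g_\tau\|$. Put $b=\|v_\tau\|^2/(2\eta)$. The arithmetic–geometric mean inequality and $h_\tau\ge\eta$ give

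$$
\|v_\tau\|\le\frac\eta2+b\le h_\tau+b-\frac\eta2.
$$

Hence

$$
\langle g_\tau,v_\tau\rangle+s_{\tau-1}h_\tau
\le\|g_\tau\|\Big(h_\tau+b-\frac\eta2\Big)+\delta(h_\tau+b)
=s_\tau(h_\tau+b)-\frac\eta2\|g_\tau\|.
$$

In round $\tau$, this improves the second line of (7) by $\eta\|g_\tau\|/2$. Summing over rows and rounds as before, we may subtract $\eta\gamma/2$ from the right-hand side of (8). Finally,

$$
\frac{\delta\|X_1-X^*\|_F^2-E_T}{2\eta}\le\frac{m\delta\mathcal D^2}{2\eta}\le\frac{\eta\gamma}{2},
$$

which gives (3). ∎

The iterate does not move before round $\tau$. For a fixed loss sequence and a fixed rule for selecting subgradients, $\gamma$ is therefore independent of $\delta$. Thus (3) holds for all sufficiently small $\delta$, with one threshold serving every horizon.
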